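\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Ls}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\La}{\mathbf{L}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}
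\newtheorem{lem}{Lemma}

\begin{document}
\title{The Optimal High-SNR Exponent of Over-the-Air Average Consensus using Bounded Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best exponential rate of distributed average consensus under a peak power constraint $\rho$ is determined to within an additive constant. Every node is full-duplex, has $M$ antennas, knows the channel gains, and receives the superposition of its neighbours' signals in unit-variance Gaussian noise. The gains are fixed and arbitrary, except that the links with invertible gain matrices must form a strongly connected graph. For bounded initial values, the smallest error attainable with high probability is shown to decay with exponent $\frac{\kappa}{2}\log(1+\rho)+O(1)$ per channel use. Here $\kappa$ is the value of a linear program over subspaces, and the $O(1)$ term is bounded in terms of the gains alone. The converse covers all algorithms, even under an average power constraint, and is met by linear relays with hard limiters and modulo precoding. For single-antenna nodes $\kappa=r/(2r-2)$, where $r$ is a non-commutative rank determined by the gains. In contrast, the mean square error of a linear algorithm with bounded average power cannot decay faster than $1/T$ in $T$ channel uses.
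\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed average consensus, the nodes of a wireless sensor network compute the mean of their measurements by communicating with their neighbours. Without noise, linear iterations converge exponentially, at a rate governed by the spectrum of the graph Laplacian $\La$ \cite{XiaoBoyd}. With noise, the usual remedy is a decreasing step size. The nodes then agree only at a polynomial rate, and on a random value rather than on the average \cite{KarMoura,RajagopalWainwright}.

Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{Source} added the requirement that each transmitted signal be bounded, as it is in any real amplifier. They passed the state through a bounded function before transmission, proved convergence, and found their recursion to be slower than its linear counterpart. That is a comparison of two particular recursions. The questions behind it concern the channel itself. How fast can \emph{any} algorithm reach the average with a given peak power? How much speed is lost by bounding the transmissions? Which property of the network sets the limit?

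In this paper, we answer these questions at high signal-to-noise ratio (SNR) for the channel underlying the recursion of \cite{Source}, in which a node observes a noisy sum of its neighbours' signals. We assume Gaussian noise, full-duplex nodes, known gains and bounded initial values. We allow $M$ antennas per node and arbitrary fixed gains, which need be neither symmetric nor generic, provided that the invertible links form a strongly connected graph. For $M=1$ this is ordinary strong connectivity, without which consensus is impossible.

Our main result is that the best error after $T$ channel uses decays as $e^{-RT}$, where
\[
R=\frac{\kappa}{2}\log(1+\rho)+O(1)
\]
and $\kappa$ is the value of the finite linear program \eqref{eq:lp}. The same formula holds when only the average power is limited. Bounded transmissions therefore cost at most a constant in the exponent. The constant depends on the gains, and we do not estimate its growth with the size of the network. We also show that linear algorithms with bounded average power cannot improve on a mean square error (MSE) of order $1/T$. The ordering found in \cite{Source} is thus reversed once the best algorithm of each kind is considered.

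For $M=1$ we solve the linear program and obtain $\kappa=r/(2r-2)$. On an undirected graph with unit gains, $r$ is the non-commutative rank of $\La\Z-\Z\La$, where $\Z$ is a diagonal matrix of indeterminates. This quantity behaves quite differently from the algebraic connectivity $\lambda_2(\La)$. A star has the same $\kappa$ as the complete graph, while deleting one perfect matching from the complete graph lowers $\kappa$ to that of a path.

Section \ref{sec:review} collects the facts about subspaces that we need. Section \ref{sec:model} gives the model and discusses earlier work. The results are stated and proved in Section \ref{sec:main} and evaluated for several networks in Section \ref{sec:examples}. Section \ref{sec:conclusions} concludes.

\subsection*{Notations and Conventions}
Boldface letters are vectors or matrices, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Logarithms are natural, and $\fl{\cdot}$ acts on each coordinate. We write $H$, $\hd$ and $I$ for entropy, differential entropy and mutual information, and $\yv^t$ for $(\yv(1),\ldots,\yv(t))$. The linear functionals vanishing on a subspace $\V$ form the space $\V^\perp$. The letters $c$ and $C$ stand for positive constants that may change from line to line. They depend only on the gains, or in Section \ref{subsec:bl} on the given maps and exponents.

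\section{Review of Subspace Inequalities}\label{sec:review}
For subspaces $\V,\V'$ and a linear map $\B$,
\begin{equation}\label{eq:uncross}
\dim \B(\V+\V')+\dim \B(\V\cap\V')\le \dim \B\V+\dim \B\V',
\end{equation}
with equality when $\B$ is the identity. Replacing $\V,\V'$ by $\V+\V',\V\cap\V'$ is called \emph{uncrossing}. If neither subspace contains the other, uncrossing strictly increases the sum of the squared dimensions. Hence finitely many such steps turn any finite list of subspaces into a chain. The total dimension is preserved, and the total dimension of the images under any linear map does not increase.

We also use Rado's theorem \cite{Rado}. Let $\V_1,\ldots,\V_N$ be subspaces of a vector space and let $k_1,\ldots,k_N$ be non-negative integers. One can select $k_i$ vectors from each $\V_i$, with all the selected vectors linearly independent, if and only if
\begin{equation}\label{eq:rado}
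\dim\sum_{i\in\Omega}\V_i\ge\sum_{i\in\Omega}k_i\quad\text{for every }\Omega\subseteq\{1,\ldots,N\}.
\end{equation}

\section{System Model and Previous Work}\label{sec:model}
\subsection{System Model}
There are $N\ge2$ nodes. Node $i$ holds $x_i\in[0,1]$, and every node wants $\xbar=N^{-1}\sum_i x_i$. In slot $t=1,\ldots,T$, node $i$ transmits $\uv_i(t)\in\R^M$ and receives
\begin{equation}\label{eq:channel}
\yv_i(t)=\sum_{j\ne i}\A_{ij}\uv_j(t)+\nv_i(t),
\end{equation}
where the $\A_{ij}$ are real $M\times M$ matrices. In stacked form, $\yv(t)=\A\uv(t)+\nv(t)$ with $\A_{ii}=\mathbf{0}$. Complex gains correspond to $2\times2$ real blocks, and multiple carriers to block-diagonal $\A_{ij}$.

\noindent\textbf{Assumptions}\\
\textbf{(A1) Connectivity:} For every non-empty proper set $\Omega$ of nodes, there are $i\in\Omega$ and $l\notin\Omega$ such that $\A_{il}$ is invertible.\\
\textbf{(A2) Noise:} The vectors $\nv(t)$ are i.i.d.\ $\mathcal{N}(\mathbf{0},\mathbf{I})$.\\
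\textbf{(A3) Algorithms:} The signal $\uv_i(t)$ is a measurable function of $(x_i,\yv_i^{t-1})$, and the estimate $\hat x_i$ is a measurable function of $(x_i,\yv_i^T)$. These functions may depend on $\A$, $\rho$, $T$ and on shared randomness independent of the noise.

An algorithm is \emph{peak-limited} if every coordinate of every $\uv_i(t)$ always lies in $[-\sqrt\rho,\sqrt\rho]$. It is \emph{average-limited} if $\sum_t\E\|\uv_i(t)\|^2\le MT\rho$ for all $i$ and all $\xv\in[0,1]^N$. An exponent $R\ge0$ is achievable if there are algorithms, one for each $T$, with
\begin{equation}\label{eq:achievable}
\lim_{T\to\infty}\ \sup_{\xv\in[0,1]^N}\Pr\Big[\max_i|\hat x_i-\xbar|>e^{-RT}\Big]=0.
\end{equation}
The suprema of the achievable exponents in the two classes are denoted by $R_{\rm pk}(\rho)\le R_{\rm av}(\rho)$.

\subsection{Previous Work}
Let $M=1$ and let $\A$ be the adjacency matrix of a graph with degrees $d_i$. The recursion of \cite{Source} is then
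\begin{equation}\label{eq:nlc}
u_i(t)=h(x_i(t)),\qquad x_i(t+1)=x_i(t)-\alpha(t)\,[d_iu_i(t)-y_i(t)],
\end{equation}
with $h$ increasing and bounded. Noise is introduced link by link in \cite{Source}, but the update uses only the sum of the received signals. It is this sum that \eqref{eq:channel} models. Our converse does not apply to receivers that observe each neighbour on a separate channel.

Coding is known to accelerate consensus over noisy links \cite{RajagopalanSchulman,Carli}, and information-theoretic lower bounds on the computation time appear in \cite{Ayaso,XuRaginsky}. Those works concern point-to-point links. Computation by superposition was developed in \cite{NazerGastpar} and applied to consensus in \cite{NazerDimakis,Nokleby}, which study how time and energy scale with the network size.

The closest results concern delivering one sum to several receivers. Suh, Goela and Gastpar \cite{Suh} found the capacity of a class of deterministic networks with two transmitters and two receivers, and showed that the cut-set bound can be loose. Dong, Sun and Jafar \cite{Dong} study Gaussian networks of the same size and obtain $2/3$ degrees of freedom for generic single-antenna gains. For wired networks in which all nodes want the sum, Zhou and Sun \cite{ZhouSun} give upper and lower bounds that differ in general, and Yang \cite{Yang} studies optimal schedules by tree packing. To our knowledge, no earlier work determines the high-SNR coefficient for \eqref{eq:channel} with arbitrary topology and fixed gains.

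\section{Optimal Consensus with Bounded Transmissions}\label{sec:main}
\subsection{The Optimal Exponent}
For $\uv\in\R^{MN}$ define
\[
\U_i\uv=\uv_i,\qquad \Pm_i\uv=\big(\uv_i,(\A\uv)_i\big).
\]
Thus $\Pm_i\uv$ is what node $i$ sends and hears in a noiseless slot. By \textbf{(A1)}, $\Pm_i$ maps onto $\R^{2M}$. Let $\kappa=\kappa(\A)$ be the largest number for which some random subspace $\V\subseteq\R^{MN}$, taking finitely many values, satisfies
\begin{equation}\label{eq:lp}
\E\dim\V\ge(N-1)\kappa,\qquad \E\dim\U_i\V\le\kappa,\qquad \E\dim\Pm_i\V\le M\qquad(1\le i\le N).
\end{equation}
Only finitely many vectors of dimensions can occur. So \eqref{eq:lp} is a finite linear program with integer coefficients, and it has a rational optimal solution.

One may think of $\V$ as the set of directions in which the transmitted vector moves when the measurements vary with their sum held fixed. There are $N-1$ such variations. All of them must enter the channel, although they are useless to every receiver. The program asks how well they can be aligned at all the nodes at once.

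\begin{thm}\label{thm:main}
Let \textbf{(A1)}--\textbf{(A3)} hold. There is a constant $C$, depending only on $\A$, such that for every $\rho>0$,
\begin{equation}\label{eq:main}
\frac{\kappa}{2}\log(1+\rho)-C\le R_{\rm pk}(\rho)\le R_{\rm av}(\rho)\le\frac{\kappa}{2}\log(1+\rho)+C.
\end{equation}
\end{thm}

We derive the upper bound from an optimal dual solution of \eqref{eq:lp} in Section \ref{subsec:converse}. We build an algorithm from an optimal primal solution in Sections \ref{subsec:relay} and \ref{subsec:algorithm}. First note that
\begin{equation}\label{eq:range}
\frac{MN}{2(N-1)}\le\kappa\le M.
\end{equation}
For the left inequality, let $\V$ be $\R^{MN}$ or $\{\mathbf 0\}$ with equal probability. The resulting factor $2(N-1)/N$ is familiar from wired all-reduce algorithms \cite{Patarasuk}. For the right inequality, take an invertible $\A_{il}$. Then $\uv$ is determined by $\Pm_i\uv$ and the blocks $\uv_j$ with $j\ne i,l$, so \eqref{eq:lp} gives $(N-1)\kappa\le M+(N-2)\kappa$.

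\subsection{A Result on the Entropy of Linear Images}\label{subsec:bl}
We use the following regularized Brascamp--Lieb inequality of Maldague \cite[Theorem 1]{Maldague}, which builds on \cite{BCCT}.

\begin{thm}[\cite{Maldague}]\label{thm:bl}
Let $\B_j:\R^n\to\R^{n_j}$ be finitely many surjective linear maps, let $p_j\in[0,1]$, and suppose that
\begin{equation}\label{eq:blcond}
\dim\V\le\sum_jp_j\dim\B_j\V+\beta\quad\text{for every subspace }\V\subseteq\R^n.
\end{equation}
Then for all $s\ge1$ and all integrable $f_j\ge0$ that are constant on the cubes of the integer lattice,
\[
\int_{[-s,s]^n}\prod_jf_j(\B_j\uv)^{p_j}\,d\uv\le Cs^{\beta}\prod_j\Big(\int f_j\Big)^{p_j}.
\]
\end{thm}

Taking $\V=\{\mathbf 0\}$ shows that $\beta\ge0$. We pass to entropies by the duality argument of \cite{Carlen}.

\begin{lem}\label{lem:bl}
Let \eqref{eq:blcond} hold with surjective $\B_j$ and any $p_j\ge0$. Every random vector $\uv$ with finite second moment satisfies
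\[
H(\fl{\uv})\le\sum_jp_jH(\fl{\B_j\uv})+\frac{\beta}{2}\log\big(1+\E\|\uv\|^2\big)+C.
\]
\end{lem}
\begin{IEEEproof}
By deleting or repeating maps, we may assume that $0<p_j\le1$. Let $\uv'$ be $\fl{\uv}$ plus an independent vector uniform on $[0,1)^n$, so that $\hd(\uv')=H(\fl{\uv})$. Put $f_j(\yv)=\Pr[\fl{\B_j\uv'}=\fl{\yv}]$. Then $\int f_j=1$ and
\[
-\E\log f_j(\B_j\uv')=H(\fl{\B_j\uv'})\le H(\fl{\B_j\uv})+C,
\]
because the difference of the two integer vectors is bounded. Let $s^2=1+\E\|\uv\|^2$ and $f(\wv)=e^{-\|\wv\|^2/s^2}\prod_jf_j(\B_j\wv)^{p_j}$. Theorem \ref{thm:bl}, applied to the cubes $[-ls,ls]^n$, gives
\[
\int f\le C\sum_{l\ge1}e^{-(l-1)^2}(ls)^\beta\le Cs^\beta.
\]
Since relative entropy is non-negative, $\hd(\uv')\le-\E\log f(\uv')+\log\int f$. The lemma follows because $\E\|\uv'\|^2\le Cs^2$.
\end{IEEEproof}

\subsection{The Upper Bound for All Algorithms}\label{subsec:converse}
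\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:main}]
We prove an entropy version of each constraint in \eqref{eq:lp}, and then combine the three with Lemma \ref{lem:bl}.

Let $R>0$ be achievable by average-limited algorithms. Put $Q=\fl{e^{RT}/(3N)}$, $b=\log Q$ and $\Lambda=\frac12\log(1+\rho)$. Take $x_j=X_j/Q$, where the $X_j$ are independent and uniform on $\{0,\ldots,Q-1\}$. Write $\X=(X_1,\ldots,X_N)$, let $\X_{-j}$ omit $X_j$, and let $S=\sum_jX_j\bmod Q$. Then $S$ is uniform and independent of each $\X_{-j}$. All information quantities below are conditioned on the shared randomness.

Distinct values of $\xbar$ differ by at least $3e^{-RT}$. Hence \eqref{eq:achievable} and Fano's inequality give
\begin{equation}\label{eq:fano}
H(S\mid X_i,\yv_i^T)=o(T)\quad\text{for every }i.
\end{equation}
Let $\qv(t)=\fl{\uv(t)}$, $\pv(t)=\fl{\A\uv(t)}$ and $\F_t=(\qv^t,\pv^t,\yv^t)$. Note that $\uv_j(t)$ is a function of $(X_j,\F_{t-1})$.

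\emph{Step 1: the whole input.} For a function $W$ of $\X$, put $\Psi(W)=\sum_tH(\qv(t)\mid W,\F_{t-1})$. We claim that
\begin{equation}\label{eq:psi}
\Psi(W)\le I(\X;\F_T\mid W)\le\Psi(W)+CT.
\end{equation}
By the chain rule, slot $t$ contributes to the middle term the amount
\[
H(\qv(t)\mid W,\F_{t-1})+H(\pv(t)\mid\qv(t),W,\F_{t-1})+I(\X;\yv(t)\mid\pv(t),\qv(t),W,\F_{t-1}).
\]
The second summand is at most $C$ because $\pv(t)-\A\qv(t)$ is bounded. The third is at most $\hd(\yv(t)-\pv(t))-\hd(\nv(t))\le C$, because $\yv(t)-\pv(t)$ has bounded second moment. This proves \eqref{eq:psi}.

Next we use a standard property of interactive communication (cf.\ \cite{CsiszarNarayan}). The pair $(\X_{-j},\F_{t-1})$ determines every $\qv_l(t)$ with $l\ne j$. The chain rule therefore gives
\[
H(\qv(t)\mid\F_{t-1})\ge\sum_jH(\qv_j(t)\mid\X_{-j},\F_{t-1})=\sum_jH(\qv(t)\mid\X_{-j},\F_{t-1}).
\]
Sum over $t$, and use \eqref{eq:psi} with constant $W$ and with $W=\X_{-j}$. We obtain
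\[
I(\X;\F_T)\ge\sum_jI(\X;\F_T\mid\X_{-j})-CT\ge Nb-CT-o(T),
\]
where the last step applies \eqref{eq:fano} at a node $i\ne j$. Conditioning on $S$ lowers $I(\X;\F_T)$ by at most $b$. Hence \eqref{eq:psi} with $W=S$ yields
\begin{equation}\label{eq:e1}
\sum_tH(\qv(t)\mid S,\F_{t-1})\ge(N-1)b-CT-o(T).
\end{equation}

\emph{Step 2: one transmitter.} By the chain rule,
\begin{equation}\label{eq:own}
\sum_tI(X_i;\qv_i(t),\pv_i(t)\mid S,\F_{t-1})\le I(X_i;\F_T\mid S)\le b.
\end{equation}
Since $\qv_i(t)$ is a function of $(X_i,\F_{t-1})$, it follows that
\begin{equation}\label{eq:e2}
\sum_tH(\qv_i(t)\mid S,\F_{t-1})\le b.
\end{equation}

\emph{Step 3: one transceiver.} Let $\mathcal G_t=(X_i,S,\yv_i^{t-1})$. The integer vector $\pv_i(t)-\fl{\yv_i(t)}$ has bounded second moment, and hence bounded entropy. Thus
\[
H(\pv_i(t)\mid X_i,S,\F_{t-1})\le H(\pv_i(t)\mid\mathcal G_t)\le I(\pv_i(t);\yv_i(t)\mid\mathcal G_t)+C\le\hd(\yv_i(t)\mid\mathcal G_t)+C.
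\]
The last step uses $\hd(\yv_i(t)\mid\pv_i(t),\mathcal G_t)\ge\hd(\nv_i(t))$. The power constraint and \eqref{eq:fano} give
\[
\sum_t\hd(\yv_i(t)\mid\mathcal G_t)=\hd(\yv_i^T\mid X_i)-I(S;\yv_i^T\mid X_i)\le MT\Lambda+CT-b+o(T).
\]
Adding \eqref{eq:own} cancels the term $b$, and leaves
\begin{equation}\label{eq:e3}
\sum_tH(\qv_i(t),\pv_i(t)\mid S,\F_{t-1})\le MT\Lambda+CT+o(T).
\end{equation}

\emph{Step 4: duality.} Linear programming duality for \eqref{eq:lp} provides $a,v_i,w_i,\beta\ge0$ such that
\begin{equation}\label{eq:dual}
(N-1)a-\sum_iv_i=1,\qquad M\sum_iw_i+\beta=\kappa,
\end{equation}
and such that every subspace $\V\subseteq\R^{MN}$ satisfies
\[
a\dim\V\le\sum_iv_i\dim\U_i\V+\sum_iw_i\dim\Pm_i\V+\beta.
\]
Since $a>0$, this is condition \eqref{eq:blcond} after division by $a$. Apply Lemma \ref{lem:bl} to the conditional law of $\uv(t)$ given $(S,\F_{t-1})$, take expectations, and sum over $t$. By Jensen's inequality and the power constraint, the logarithmic terms total at most $(\beta/a)T\Lambda+CT$. Substituting \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, we get
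\[
a(N-1)b\le b\sum_iv_i+\Big(M\sum_iw_i+\beta\Big)T\Lambda+CT+o(T).
\]
By \eqref{eq:dual}, $b\le\kappa T\Lambda+CT+o(T)$. Since $b/T\to R$, the bound follows.
\end{IEEEproof}

Under \textbf{(A1)} the gain matrix across every cut has rank at least $M$. A cut-set argument therefore cannot give a coefficient below $M$, whereas $\kappa$ can be close to $M/2$.

\subsection{A Relaying Rule for the Noiseless Network}\label{subsec:relay}
A solution of \eqref{eq:lp} prescribes correlations between the signals of distant nodes. We now show that local, causal relaying can exploit any optimal solution. As in algebraic network coding \cite{KoetterMedard}, we use a delay variable and generic coefficients. Recovering a function from local observations of a linear iteration is also the idea of \cite{Sundaram}, and matroid methods were applied to wireless flows in \cite{Goemans}.

Group the slots into frames of length $m$, and put $d=mM$. In this subsection and the next, $\uv_i\in\R^d$ is a whole frame, and $\A$, $\U_i$, $\Pm_i$ act slot by slot. A sequence of frames $\uv(0),\uv(1),\ldots$ is identified with the power series $\sum_\tau\uv(\tau)z^\tau$.

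\begin{lem}\label{lem:relay}
Let \textbf{(A1)} hold. There are positive integers $m,k$ with $k/m=\kappa$, real matrices $\K_i$, polynomial matrices $\mathbf F_i(z)$ and $\mathbf D_i(z)$, and a polynomial $g(z)\ne0$ with the following property. For all $\sv_1,\ldots,\sv_N\in\R[z]^k$, the unique power series solution of
\begin{equation}\label{eq:relay}
\uv_i=\mathbf F_i(z)\sv_i+z\K_i\Pm_i\uv\qquad(1\le i\le N)
\end{equation}
satisfies
\begin{equation}\label{eq:decode}
\mathbf D_i(z)\Pm_i\uv=g(z)\sum_j\sv_j\qquad(1\le i\le N).
\end{equation}
Moreover, the map $\uv\mapsto(\K_i\Pm_i\uv)_{i}$ has norm at most $1/2$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the aligned subspace.} Write a rational optimal solution of \eqref{eq:lp} as the uniform distribution on a list $\V_1,\ldots,\V_m$, with $k=m\kappa$ an integer. By \eqref{eq:range}, $k\le d$. Enlarge each $\V_t$ to $\bigcap_i\Pm_i^{-1}(\Pm_i\V_t)$, which changes neither $\Pm_i\V_t$ nor $\U_i\V_t$. Then $\J=\V_1\times\cdots\times\V_m\subseteq\R^{dN}$ satisfies
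\begin{equation}\label{eq:J}
\dim\J=(N-1)k,\quad \dim\U_i\J\le k,\quad\dim\Pm_i\J\le d,\quad\J=\bigcap_i\Pm_i^{-1}(\Pm_i\J).
\end{equation}
The first relation is an equality, since otherwise $\kappa$ could be increased in \eqref{eq:lp}.

Let $\Ls_i$ be the $2d$-dimensional space of functionals on $\R^{dN}$ that depend only on $\Pm_i\uv$, and let $\Ls_i^0=\Ls_i\cap\J^\perp$. By \eqref{eq:J},
\begin{equation}\label{eq:L0}
\dim\Ls_i^0\ge d,\qquad\sum_i\Ls_i^0=\J^\perp,\qquad\dim\J^\perp=N(d-k)+k.
\end{equation}
Since $\dim\U_i\J\le k$, we can choose an invertible matrix $\mathbf C_i$ and write
\[
\mathbf C_i\uv_i=(\phi_i(\uv),\psi_i(\uv))\in\R^k\times\R^{d-k},
\]
in such a way that $\psi_i$ vanishes on $\J$. The components of $\phi_i$ lie in $\Ls_i$, and those of $\psi_i$ lie in $\Ls_i^0$.

\emph{Step 2: two rank conditions.} We seek maps $\phi_i':\R^{dN}\to\R^k$ with components in $\Ls_i$, and $\psi_i':\R^{dN}\to\R^{d-k}$ with components in $\Ls_i^0$, such that for every $j$:
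\begin{itemize}
\item[(a)] the map $(\phi_i')_{i\ne j}$ is injective on $\J$;
\item[(b)] the components of $\psi_1',\ldots,\psi_N'$, together with $\Ls_j^0$, span $\J^\perp$.
\end{itemize}
Each of these $2N$ conditions says that some minor is non-zero. The minors are polynomials on the vector space of all choices of $(\phi_i',\psi_i')_i$. It is therefore enough to satisfy each condition separately, which we do by Rado's theorem. Let $\Omega$ be a non-empty proper set of nodes, and take $i\in\Omega$, $l\notin\Omega$ with $\A_{il}$ invertible.

For (a), suppose that $\uv\in\J$ is annihilated by $\sum_{i'\in\Omega}\Ls_{i'}$. Its blocks in $\Omega$ vanish, and $(\A\uv)_i=\mathbf 0$ determines $\uv_l$ from the remaining $N-|\Omega|-1$ blocks. By \eqref{eq:J}, such vectors form a space of dimension at most $(N-|\Omega|-1)k$. The restriction of $\sum_{i'\in\Omega}\Ls_{i'}$ to $\J$ thus has dimension at least $|\Omega|k$. By \eqref{eq:rado}, we can select $k$ functionals at each node other than $j$ whose restrictions to $\J$ are independent. There are $\dim\J$ of them, which gives (a).

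For (b), observe that a functional in $\Ls_i$ that does not depend on $\uv_l$ depends only on $\uv_i$, because $\A_{il}$ is invertible. Hence $\Ls_i^0$ and the spans of the components of $\psi_{i'}$, $i'\in\Omega\setminus\{i\}$, form a direct sum. Consequently
\[
\dim\sum_{i'\in\Omega}\Ls_{i'}^0\ge d+(|\Omega|-1)(d-k)=|\Omega|(d-k)+k.
\]
By \eqref{eq:L0}, this also holds when $\Omega$ contains all the nodes. So \eqref{eq:rado} lets us select $d$ functionals from $\Ls_j^0$ and $d-k$ from every other $\Ls_{i'}^0$, all independent. They form a basis of $\J^\perp$, which gives (b).

\emph{Step 3: causality.} Extend scalars to the field $\R(z)$ of rational functions, and set
\[
\Phi_i=(1-z)\phi_i+z\phi_i',\qquad\Theta_i=(1-z)\psi_i+z\psi_i'.
\]
The minors in Step 2, formed from $\Phi_i$ and $\Theta_i$, are non-zero at $z=1$. Thus (a) and (b) hold for $\Phi_i,\Theta_i$ over $\R(z)$. All four maps at node $i$ depend only on $\Pm_i\uv$, so there is a real matrix $\K_i$ with
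\[
(\Phi_i(\uv),\Theta_i(\uv))=\mathbf C_i(\uv_i-z\K_i\Pm_i\uv).
\]
The equations $\Phi_i(\uv)=\wv_i$, $\Theta_i(\uv)=\mathbf 0$ are therefore equivalent to
\begin{equation}\label{eq:loop}
\uv_i=\mathbf C_i^{-1}(\wv_i,\mathbf 0)+z\K_i\Pm_i\uv\qquad(1\le i\le N).
\end{equation}
This system has a unique solution, since its determinant equals $1$ at $z=0$. For polynomial $\wv_i$, that solution is a power series.

\emph{Step 4: all nodes observe the same combination.} By Step 3, the space $\mathbb X=\bigcap_i\ker\Theta_i$ has dimension $Nk$, with coordinates $\wv_1,\ldots,\wv_N$. It contains $\J$. Identify $\mathbb X/\J$ with $\R(z)^k$, and write the quotient map as
\[
\sigma(\uv)=\sum_j\mathbf T_j\wv_j
\]
with $k\times k$ matrices $\mathbf T_j$.

Suppose that $\mathbf T_j\wv_j=\mathbf 0$, and set the other $\wv_i$ to zero. The resulting $\uv$ lies in $\J$ and has $\Phi_i(\uv)=\mathbf 0$ for $i\ne j$. By (a), $\uv=\mathbf 0$, and so $\wv_j=\mathbf 0$. Hence every $\mathbf T_j$ is invertible.

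Suppose next that $\uv\in\mathbb X$ and $\Pm_j\uv=\mathbf 0$. By (b), $\uv\in\J$, and so $\sigma(\uv)=\mathbf 0$. Hence $\sigma=\tilde{\mathbf D}_j\Pm_j$ on $\mathbb X$ for some matrix $\tilde{\mathbf D}_j$ over $\R(z)$.

Let $\tilde g$ be a common denominator of all the $\mathbf T_j^{-1}$ and $\tilde{\mathbf D}_j$. Substituting $\wv_j=\tilde g\mathbf T_j^{-1}\sv_j$ in \eqref{eq:loop} gives \eqref{eq:relay}, and \eqref{eq:decode} holds with $\mathbf D_j=\tilde g\tilde{\mathbf D}_j$ and $g=\tilde g^2$.

Finally, \eqref{eq:decode} is an identity between rational transfer matrices, so it remains true when $z$ is replaced by $\epsilon z$ with $\epsilon>0$. This multiplies each $\K_i$ by $\epsilon$, and a small $\epsilon$ gives the norm bound.
\end{IEEEproof}

\subsection{The Algorithm with Bounded Transmissions}\label{subsec:algorithm}
We now run \eqref{eq:relay} on the noisy channel through the hard limiter
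\[
h(x)=\max\{-\sqrt\rho,\min\{x,\sqrt\rho\}\},
\]
applied to each coordinate. The factor $g(z)$ is removed by Tomlinson--Harashima precoding \cite{Tomlinson,Harashima}. An additive code, in the spirit of \cite{NazerGastpar}, protects the sum. The relays do not decode, which is why no arithmetic condition on the gains is needed.

\begin{lem}\label{lem:code}
Let \textbf{(A1)} hold. There are constants $c,T_0>0$ and integers $n=n(T)=\kappa T-O(1)$, depending only on $\A$, with the following property. Let $T\ge T_0$ and $\gamma\ge2$, and let $Q$ be a positive integer with
\begin{equation}\label{eq:Q}
NQ<\big(c\sqrt{\rho/\gamma}\big)^{n}.
\end{equation}
If each node $j$ holds an integer $X_j\in\{0,\ldots,Q\}$, then a peak-limited algorithm gives $\sum_jX_j$ to every node in $T$ slots whenever the total noise energy is at most $\gamma MNT$.
\end{lem}
\begin{IEEEproof}
Scale the $\mathbf D_i$ so that $g(z)=z^\nu(1+g_1z+g_2z^2+\cdots)$. Put $B=\fl{T/m}-\nu$, $n=kB$ and $\Delta=c_0\sqrt\rho$, with $c_0$ to be chosen. Let $\mathbf v$ be a point of the torus $(\R/\Delta\mathbb Z)^n$, also to be chosen.

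Node $j$ splits the codeword $X_j\mathbf v$ into blocks $\mathbf c_j(0),\ldots,\mathbf c_j(B-1)$ of length $k$. It computes
\begin{equation}\label{eq:th}
\sv_j(\tau)=\Big[\mathbf c_j(\tau)-\sum_{l\ge1}g_l\sv_j(\tau-l)\Big]\bmod\Delta\ \in[0,\Delta)^k
\end{equation}
for $0\le\tau<B$, with $\sv_j(\tau)=\mathbf 0$ otherwise. Write $\mathbf o_j(\tau)=(\uv_j(\tau),\yv_j(\tau))$, with $\mathbf o_j(-1)=\mathbf 0$. In frame $\tau=0,\ldots,B+\nu-1$ the node transmits
\begin{equation}\label{eq:algorithm}
\uv_j(\tau)=h\big((\mathbf F_j\sv_j)(\tau)+\K_j\mathbf o_j(\tau-1)\big).
\end{equation}
This rule is causal and peak-limited.

Let $\uv^0$ solve \eqref{eq:relay} with the same $\sv_j$. The filters $\mathbf F_j$ have finite length and the relay map has norm at most $1/2$, so $\|\uv^0(\tau)\|\le C\Delta$ for all $\tau$. Choose $c_0$ to make this at most $\sqrt\rho$. Then $h(\uv^0(\tau))=\uv^0(\tau)$. Since $h$ is $1$-Lipschitz,
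\[
\|\uv(\tau)-\uv^0(\tau)\|\le\tfrac12\|\uv(\tau-1)-\uv^0(\tau-1)\|+C\|\nv(\tau-1)\|.
\]
It follows that $\|\uv-\uv^0\|\le C\|\nv\|$, where the norms now extend over the whole run.

Node $i$ computes the coefficients of $z^\nu,\ldots,z^{\nu+B-1}$ in $\mathbf D_i(z)\mathbf o_i$ and reduces them modulo $\Delta$. By \eqref{eq:decode} and \eqref{eq:th}, the result is
\[
\Big(\sum_jX_j\Big)\mathbf v+\mathbf e_i,\qquad\text{with }\|\mathbf e_i\|\le C\|\nv\|.
\]
If $\|\nv\|^2\le\gamma MNT$ and $T\ge T_0$, then $\|\mathbf e_i\|\le C_1\sqrt{\gamma n}$ for a constant $C_1$. Choosing the nearest point among $a\mathbf v$, $0\le a\le NQ$, therefore recovers the sum, provided that each $a\mathbf v$ with $1\le a\le NQ$ is farther than $2C_1\sqrt{\gamma n}$ from zero.

If $\mathbf v$ is uniform on the torus, then so is each such $a\mathbf v$. A ball of radius $\eta\sqrt n$ in $\R^n$ has volume at most $(\eta\sqrt{2\pi e})^n$. The distance condition thus fails with probability at most $NQ\,(2C_1\sqrt{2\pi e\gamma}/\Delta)^n$. This is less than $1$ under \eqref{eq:Q} with $c=c_0/(2C_1\sqrt{2\pi e})$, so a suitable $\mathbf v$ exists.
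\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:main}]
Apply Lemma \ref{lem:code} with $X_j=\fl{Qx_j}$, and let $\hat x_i\in[0,1]$ be the decoded sum divided by $NQ$. By \textbf{(A2)} and the Chernoff bound for a chi-square variable,
\begin{equation}\label{eq:tail}
\Pr\Big[\max_i|\hat x_i-\xbar|>1/Q\Big]\le e^{-MNT(\gamma-1-\log\gamma)/2}\le e^{-\gamma MT/7},
\end{equation}
where the last step uses $\gamma\ge2$ and $N\ge2$. Take $\gamma=2$ and the largest $Q$ allowed by \eqref{eq:Q}. Since $R=0$ is always achievable, we obtain
\[
R_{\rm pk}(\rho)\ge\max\Big\{0,\frac\kappa2\log\frac{c^2\rho}{2}\Big\}\ge\frac\kappa2\log(1+\rho)-C.
\]
This completes the proof of Theorem \ref{thm:main}.
\end{IEEEproof}

The shape of the non-linearity affects only the constant. Suppose that the amplifier has a known characteristic whose range contains $[-\sqrt\rho/2,\sqrt\rho/2]$, such as the function $\sqrt\rho\tanh(\omega x)$ used in \cite{Source}. A node can then run \eqref{eq:algorithm} at power $\rho/4$ and invert the characteristic before transmitting.

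\subsection{Mean Square Error and Almost Sure Convergence}
Consensus algorithms are usually judged by their MSE and by their sample paths. Let $\mathcal E_{\rm pk}(\rho)$ be the supremum of those $\mathcal E$ for which peak-limited algorithms attain
\[
\sup_{\xv}\max_i\E(\hat x_i-\xbar)^2\le e^{-\mathcal ET}
\]
for all large $T$. Define $\mathcal E_{\rm av}(\rho)$ in the same way for average-limited algorithms.

\begin{thm}\label{thm:mse}
Let \textbf{(A1)}--\textbf{(A3)} hold. There is a constant $C$, depending only on $\A$, for which the following are true.

(i) $\mathcal E_{\rm pk}(\rho)>0$ for every $\rho>0$. For $\rho\ge3$,
\[
\kappa\log\rho-\kappa\log\log\rho-C\le\mathcal E_{\rm pk}(\rho)\le\mathcal E_{\rm av}(\rho)\le\kappa\log\rho+C.
\]

(ii) If $0<R<\frac\kappa2\log(1+\rho)-C$, then a single peak-limited algorithm, with no fixed horizon, produces estimates $\hat x_i(t)$ such that for every $\xv\in[0,1]^N$,
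\[
\Pr\Big[\limsup_{t\to\infty}\frac1t\log\max_i|\hat x_i(t)-\xbar|\le-R\Big]=1.
\]
\end{thm}
\begin{IEEEproof}
(i) Markov's inequality gives $\mathcal E_{\rm av}\le2R_{\rm av}$, so the upper bound follows from Theorem \ref{thm:main}. By \eqref{eq:tail}, our algorithm has MSE at most $Q^{-2}+e^{-\gamma MT/7}$. Hence
\[
\mathcal E_{\rm pk}(\rho)\ge\min\{\kappa\log(c^2\rho/\gamma),\ \gamma M/7\}.
\]
The choice $\gamma=7\log\rho$ gives the lower bound, since $\kappa\le M$. Repeating each slot $L$ times and averaging simulates the channel with peak power $L\rho$. Thus $\mathcal E_{\rm pk}(\rho)\ge\mathcal E_{\rm pk}(L\rho)/L$, which is positive for large $L$.

(ii) Put $Q_l=\lceil e^{Rl}\rceil$. By Lemma \ref{lem:code} with $\gamma=2$, there is an $l_0$ such that for $l\ge l_0$, integers up to $Q_l$ can be added in $l$ slots with failure probability at most $e^{-2l/7}$. Expand
\[
x_j=\sum_{l\ge l_0}\frac{X_{j,l}}{Q_{l_0}\cdots Q_l},\qquad X_{j,l}\in\{0,\ldots,Q_l-1\}.
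\]
In stage $l\ge l_0$, the nodes add the digits $X_{j,l}$ in $l$ slots. They then spend $l_0+\lceil\sqrt l\rceil$ slots recomputing and overwriting one digit sum of index at most $\min\{l,l_0+\sqrt l\}$. These indices are scheduled so that each recurs infinitely often.

The failure probabilities are summable, so almost surely only finitely many computations fail. Every wrong digit sum is later overwritten, and from some stage onward all stored sums are correct. The estimate formed from them after stage $l$ then has error at most $(Q_{l_0}\cdots Q_l)^{-1}=e^{-(R+o(1))l^2/2}$. The elapsed time throughout stage $l+1$ is $(1+o(1))l^2/2$, which proves (ii).
\end{IEEEproof}

\subsection{Comparison with Linear Algorithms}
Call an algorithm \emph{linear} if each $\uv_i(t)$ is a deterministic affine function of $(x_i,\yv_i^{t-1})$. The coefficients may vary with time, the memory is unlimited, and the final estimates are arbitrary. The next result is a network counterpart of the failure of linear codes under noisy feedback \cite{KLW}, a failure that modulo operations also overcome \cite{BenYishai}.

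\begin{thm}\label{thm:linear}
Under \textbf{(A1)}--\textbf{(A3)}, every average-limited linear algorithm satisfies
\[
\sup_{\xv}\E(\hat x_i-\xbar)^2\ge\frac{c}{1+\rho T}
\]
at every node $i$, where $c>0$ depends only on $\A$.
\end{thm}
\begin{IEEEproof}
Fix $j\ne i$. Let $x_j=\theta\in[0,1]$ and set the other measurements to zero. For a given noise sequence, the transmissions are $\uv^\theta=\uv^0+\theta\mathbf a$, where the sequence $\mathbf a$ is deterministic. The power constraints at $\theta=0$ and $\theta=1$ give $\|\mathbf a\|^2\le4MNT\rho$. Define
\[
\mathbf b_i(t)=(\A\mathbf a(t))_i,\qquad\mathbf b_l(t)=-\A_{li}\mathbf a_i(t)\quad(l\ne i),
\]
so that $\|\mathbf b\|^2\le C\rho T$.

Consider the run with $\xv=\mathbf 0$ and noise $\nv+\theta\mathbf b$. By induction on $t$ in \eqref{eq:channel}, node $i$ sends and hears exactly what it does in the run with parameter $\theta$ and noise $\nv$. Every other node sends and hears what it does in the run with parameter $0$ and noise $\nv$.

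By Pinsker's inequality, the laws of $\yv_i^T$ under the parameters $0$ and $\theta$ are therefore within $\theta\|\mathbf b\|/2$ in total variation. Take $\theta=(1+\|\mathbf b\|^2)^{-1/2}$, so that this distance is at most $1/2$. The two averages differ by $\theta/N$. Under one of the two parameters, the error at node $i$ is thus at least $\theta/(2N)$ with probability at least $1/4$.
\end{IEEEproof}

\subsection{Closed Form for Single-Antenna Nodes}
Let $M=1$. Call a pair of subspaces $\V,\V'\subseteq\R^N$ \emph{admissible} if $\dim\Pm_i\V+\dim\Pm_i\V'\le2$ for every $i$, and put
\begin{equation}\label{eq:r}
r(\A)=\min\{\codim\V+\codim\V':\ (\V,\V')\text{ admissible}\}.
\end{equation}
The pair $(\R^N,\{\mathbf 0\})$ shows that $r\le N$. The inequality $\codim\V\ge2-\dim\Pm_i\V$ shows that $r\ge2$. By \eqref{eq:uncross}, the minimum is attained with $\V'\subseteq\V$.

The annihilators of such nested pairs are the nested $2$-covers of the row spaces of the $\Pm_i$, in the sense of fractional matroid matching \cite{Chang}. Oki and Soma \cite[Theorems 2.3 and 3.1]{OkiSoma} show that the smallest total dimension of a nested $2$-cover of planes ${\rm span}(\mathbf a_i,\mathbf b_i)$ is the non-commutative rank of $\sum_iz_i(\mathbf a_i\mathbf b_i^{\rm T}-\mathbf b_i\mathbf a_i^{\rm T})$. This is the rank over the free skew field in the variables $z_i$. In our case it gives
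\[
r(\A)=\text{nc-rank}\,(\Z\A-\A^{\rm T}\Z),\qquad\Z={\rm diag}[z_1,\ldots,z_N].
\]
For the adjacency matrix of an undirected graph, this matrix equals $\La\Z-\Z\La$. For rational gains, $r$ can be computed in deterministic polynomial time \cite{Garg}. The proof below uses only the definition \eqref{eq:r}.

\begin{thm}\label{thm:siso}
If $M=1$ and \textbf{(A1)} holds, then $\kappa=\dfrac{r}{2r-2}$ with $r=r(\A)$.
\end{thm}
\begin{IEEEproof}
Let $(\V,\V')$ attain \eqref{eq:r}. Form a list of $2r-2$ subspaces from $\V$, $\V'$, and $r-2$ copies each of $\R^N$ and $\{\mathbf 0\}$. Their dimensions total $(r-2)N+2N-r=(N-1)r$. Their images under $\U_i$ have total dimension at most $r$, and their images under $\Pm_i$ have total dimension at most $2r-2$. The uniform distribution on the list shows that $\kappa\ge r/(2r-2)$.

For the reverse inequality, take an optimal list $\V_1,\ldots,\V_m$ with $k=m\kappa$ an integer. By \eqref{eq:range}, $m/2<k\le m$. After uncrossing, we may assume that $\V_1\supseteq\cdots\supseteq\V_m$. If $\V_t\ne\{\mathbf 0\}$, then some $\U_i$ is non-zero on each of $\V_1,\ldots,\V_t$, so $t\le k$. The first constraint in \eqref{eq:lp} therefore becomes
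\[
\sum_{t\le k}\codim\V_t\le k.
\]
Let $t\le t'$ and $t+t'=m+1$. We claim that $(\V_t,\V_{t'})$ is admissible. Otherwise, for some $i$, $\dim\Pm_i\V_t=2$ and $\dim\Pm_i\V_{t'}\ge1$. This would force $\sum_l\dim\Pm_i\V_l\ge t+t'>m$, contrary to \eqref{eq:lp}. Hence
\[
\codim\V_t+\codim\V_{m+1-t}\ge r\qquad(1\le t\le m).
\]
Summing over the $2k-m$ indices $m+1-k\le t\le k$ gives $2k\ge(2k-m)r$. Equivalently, $k/m\le r/(2r-2)$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{Undirected Graphs with Unit Gains}
Let $M=1$ and let $\A$ be symmetric. For every set $\Omega$ of nodes and every real diagonal matrix $\mathbf W$,
\begin{equation}\label{eq:bounds}
2\rank\A[\Omega,\Omega^c]\le r\le2\rank(\A+\mathbf W),
\end{equation}
where $\A[\Omega,\Omega^c]$ is the submatrix with rows in $\Omega$ and columns outside it. For the right inequality, take $\V=\V'=\ker(\A+\mathbf W)$. For the left, consider the bilinear form
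\[
\sum_{i\in\Omega}\det[\Pm_i\uv,\Pm_i\uv']=\sum_{i\in\Omega,\,j\notin\Omega}A_{ij}(u_iu_j'-u_ju_i').
\]
Its rank is $2\rank\A[\Omega,\Omega^c]$. For a nested admissible pair, each determinant vanishes on $\V\times\V'$. The rank is therefore at most $\codim\V+\codim\V'$.

\begin{table}[ht]
\centering
\caption{The coefficient $\kappa$ for unit gains and even $N\ge4$}\label{tab:examples}
\begin{tabular}{lccc}
\hline
Graph & $\lambda_2(\La)$ & $r$ & $\kappa$\\
\hline
Complete & $N$ & $2$ & $1$\\
Star & $1$ & $2$ & $1$\\
Balanced complete bipartite & $N/2$ & $4$ & $2/3$\\
Complete minus a perfect matching & $N-2$ & $N$ & $N/(2N-2)$\\
Path & $2-2\cos(\pi/N)$ & $N$ & $N/(2N-2)$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:examples} follows from \eqref{eq:r}, \eqref{eq:bounds} and $2\le r\le N$. For the complete graph, $\A+\mathbf I$ has rank one. For the star, let $\V=\V'$ consist of the vectors that vanish at the centre. For the complete bipartite graph, $\A$ has rank two, and so does $\A[\Omega,\Omega^c]$ when $\Omega$ has one node from each side. In the last two cases, let $\Omega$ contain one end of each deleted edge, or every second node of the path. Then $\A[\Omega,\Omega^c]$ is invertible of order $N/2$.

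Both bounds in \eqref{eq:range} are thus attained. The table also shows that $\lambda_2(\La)$, which governs the recursion \eqref{eq:nlc}, does not order networks by their best achievable exponent at high SNR.

\subsection{Two Carriers}
The case $M>1$ does not reduce to Theorem \ref{thm:siso}, even when every $\A_{ij}$ is diagonal. Let $N\ge12$ be a multiple of four, and split the nodes into halves $\Omega_1$ and $\Omega_2$. On carrier $f\in\{1,2\}$, let all pairs of nodes have gain $1$, except the pairs of a perfect matching of $\Omega_f$, which have gain $2$. Applying \eqref{eq:bounds} to a set containing one end of each such pair gives $r\ge N/2$ on either carrier. The two single-carrier coefficients therefore add up to at most $N/(N-2)\le6/5$.

Now use the carriers jointly, with $M=2$. Let $\V$ consist of the inputs that sum to zero on each carrier, so that $\dim\V=2(N-1)$. For such inputs, a node outside $\Omega_f$ hears on carrier $f$ the negative of its own signal. Hence $\dim\Pm_i\V\le3$ for every $i$. Choosing $\V$ with probability $2/3$, and $\{\mathbf 0\}$ otherwise, shows that $\kappa\ge4/3$. Joint processing of the carriers strictly increases the leading term of the exponent.

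\section{Conclusions}\label{sec:conclusions}
For full-duplex Gaussian networks with known, fixed gains that satisfy \textbf{(A1)}, the optimal exponent of average consensus is $\frac\kappa2\log(1+\rho)$ up to a constant depending on the gains. One linear program supplies both the algorithm and the converse. For single-antenna nodes, its value is determined by a non-commutative rank. Limiting the peak power instead of the average power changes this exponent by a bounded amount, and the MSE exponent by at most $\kappa\log\log\rho+O(1)$ as $\rho\to\infty$. Requiring linear transmissions removes exponential convergence altogether. The results do not determine the additive constant or the optimal exponent at low SNR, and they do not cover half-duplex nodes or multi-antenna networks that violate \textbf{(A1)}.

\begin{thebibliography}{99}
\bibitem{XiaoBoyd} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol. 53, 2004.
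\bibitem{KarMoura} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{RajagopalWainwright} R. Rajagopal and M. J. Wainwright, ``Network-based consensus averaging with general noisy channels,'' arXiv:0805.0438.
\bibitem{Source} S. Dasarathan, C. Tepedelenlio\u{g}lu, M. Banavar, and A. Spanias, ``Non-linear distributed average consensus using bounded transmissions,'' arXiv:1302.5371, 2013.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
\bibitem{RajagopalanSchulman} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{Carli} R. Carli, G. Como, P. Frasca, and F. Garin, ``Distributed averaging on digital erasure networks,'' \emph{Automatica}, vol. 47, 2011.
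\bibitem{Ayaso} O. Ayaso, D. Shah, and M. A. Dahleh, ``Information theoretic bounds for distributed computation over networks of point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{XuRaginsky} A. Xu and M. Raginsky, ``Information-theoretic lower bounds for distributed function computation,'' arXiv:1509.00514.
\bibitem{NazerGastpar} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{NazerDimakis} B. Nazer, A. G. Dimakis, and M. Gastpar, ``Local interference can accelerate gossip algorithms,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 5, 2011.
\bibitem{Nokleby} M. Nokleby, W. U. Bajwa, R. Calderbank, and B. Aazhang, ``Toward resource-optimal consensus over the wireless medium,'' arXiv:1208.3251.
\bibitem{Suh} C. Suh, N. Goela, and M. Gastpar, ``Computation in multicast networks: Function alignment and converse theorems,'' arXiv:1209.3358.
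\bibitem{Dong} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770.
\bibitem{ZhouSun} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482.
\bibitem{Yang} R. Yang, ``A theory of collective communications,'' arXiv:2612.45381.
\bibitem{Patarasuk} P. Patarasuk and X. Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol. 69, 2009.
\bibitem{Maldague} D. Maldague, ``Regularized Brascamp--Lieb inequalities and an application,'' \emph{Quart. J. Math.}, vol. 73, 2022; arXiv:1904.06450.
\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities,'' \emph{Math. Res. Lett.}, vol. 17, 2010.
\bibitem{Carlen} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol. 19, 2009.
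\bibitem{CsiszarNarayan} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KoetterMedard} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{Sundaram} S. Sundaram and C. N. Hadjicostis, ``Distributed function calculation and consensus using linear iterative strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 26, 2008.
\bibitem{Goemans} M. X. Goemans, S. Iwata, and R. Zenklusen, ``A flow model based on polylinking system,'' \emph{Math. Program.}, vol. 135, 2012.
\bibitem{Tomlinson} M. Tomlinson, ``New automatic equaliser employing modulo arithmetic,'' \emph{Electron. Lett.}, vol. 7, 1971.
\bibitem{Harashima} H. Harashima and H. Miyakawa, ``Matched-transmission technique for channels with intersymbol interference,'' \emph{IEEE Trans. Commun.}, vol. 20, 1972.
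\bibitem{KLW} Y.-H. Kim, A. Lapidoth, and T. Weissman, ``The Gaussian channel with noisy feedback,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{BenYishai} A. Ben-Yishai and O. Shayevitz, ``Interactive schemes for the AWGN channel with noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Chang} S. Chang, D. C. Llewellyn, and J. H. Vande Vate, ``Matching 2-lattice polyhedra: Finding a maximum vector,'' \emph{Discrete Math.}, vol. 237, 2001.
\bibitem{OkiSoma} T. Oki and T. Soma, ``Algebraic algorithms for fractional linear matroid parity via non-commutative rank,'' arXiv:2207.07946.
\bibitem{Garg} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, ``Operator scaling: Theory and applications,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\end{thebibliography}

\end{document}
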